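# Randomized Design with Finite Families: The Worst-Case Probability of Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized method draws $N$ samples of the uncertainty and accepts any of $n$ candidate designs that violates at most $m$ of them. The probability that it can accept a design with probability of violation above $\eta$ is less than $\lambda=nB(N,\eta,m)$, where $B$ is the binomial distribution function. This paper asks what the worst case really is, and which families attain it.

The first contribution is the bound
$$1-\prod_{j\ge0}\big(1-\lambda\eta(1-\eta)^j\big)+O\Big(\frac{\ln N}{N}\Big),\qquad \lambda\le\frac1\eta,$$
valid for every family when $\eta$ and $m$ are fixed. Finite projective spaces attain it for $m=0$ when $1/(1-\eta)$ is a prime power. It determines the sample complexity of large families to within one sample, and it improves the Schönheim bound for covering designs with large blocks.

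The second contribution concerns designs that are violated independently. They are the worst case up to an error $O(\lambda\eta\ln(1/\eta))$, uniformly in $n$, $N$ and $m$, and this order is optimal. For $m=0$ and under a moment condition, they are asymptotically the worst case for every $\eta<1/2$, but not for $\eta=1/2$.

## 1 Introduction

Randomized algorithms replace a robust design problem by one with finitely many sampled constraints [15]. For convex problems without discarded constraints, the worst-case probability of obtaining an unreliable solution is known exactly, and fully supported problems attain it [5]. For non-convex problems, a standard device is to restrict the design parameter to a finite family, obtained by gridding or by random sampling [16].

Finite families are analyzed in [1], [2] and [11] by a union bound. In particular, Alamo, Tempo, Luque and Ramirez [2, Theorem 2] prove that the probability of failure of a family of $n$ designs is strictly smaller than $\lambda=nB(N,\eta,m)$. To our knowledge, this is still the best bound in terms of cardinality alone, and the counterpart of a fully supported problem has not been looked for.

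The obvious guess is a family with independent violations, which leads to the formula $1-(1-B)^n$ associated with Šidák [14]. With a Poisson number of samples, independence would indeed be the worst case, by Harris' inequality [7]. With a fixed number of samples it is not, since the violations can be negatively correlated. Poisson approximation does not settle the matter for large families. A fluctuation of $\sqrt N$ samples changes $B$ by an unbounded factor.

In this paper we show that negative correlation stops mattering as the family grows, while linear dependence over a finite field does not. For example, take $\eta=1/2$, $m=0$, $n=2^N-1$, and let $N\to\infty$. The union bound tends to $1$ and independence gives $0.6321\ldots$. The true worst case tends to $0.7112\ldots$, the probability that a large random binary matrix is singular.

We then compare arbitrary families with independent ones for small $\eta$, and identify a change of behavior at $\eta=1/2$. This last result needs a moment assumption that we have not been able to remove. The other results make no assumption on the family.

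Two classical ideas enter the proofs. One is the quadratic comparison of Bennett [3] and Hoeffding [8], which we apply to a $q$-exponential function. The other is the ordering argument of Boppana and Spencer [4] for Janson's inequality.

Section 2 states the problem. Section 3 proves the general bound, and Section 4 derives its consequences. Sections 5 and 6 contain the comparison with independent families. A numerical example, the conclusions and an appendix with two auxiliary properties close the paper.

## 2 Problem statement

Let $\Pr$ be a probability measure on $\mathcal W$, let $\Theta$ be a finite set, and let $g:\Theta\times\mathcal W\to\{0,1\}$ be measurable. The value $1$ indicates a violation, and $E(\theta)=\Pr\{g(\theta,w)=1\}$ is the probability of violation. Throughout, $\eta\in(0,1)$, $0\le m<N$, and
$$\rho=1-\eta,\qquad B=B(N,\eta,m)=\sum_{i=0}^m\binom Ni\eta^i\rho^{N-i},\qquad \lambda=nB.$$
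Expectation is denoted by $\mathbb E$, and $x_+=\max\{x,0\}$.

**Definition 1 (worst-case probability of failure).** As in [2], the probability of failure is the probability that some $\theta$ with $E(\theta)>\eta$ is violated by at most $m$ of $N$ i.i.d. samples. Its supremum over all problems with $|\Theta|\le n$ is denoted by $p^*=p^*(n,N,\eta,m)$.

**Definition 2 ($\eta$-family).** An $\eta$-family of size $n$ consists of events $A_1,\dots,A_n$, each of probability $\rho$. A sample violates design $j$ if it lies outside $A_j$. We let $Z$ be the number of designs violated by at most $m$ of $N$ i.i.d. samples, so that $\mathbb EZ=\lambda$.

We write $\gamma_{ij}=\Pr(A_i\cap A_j)$ and $A_T=\bigcap_{j\in T}A_j$, with $A_\emptyset=\mathcal W$.

**Property 1.** *The value $p^*$ is the supremum of $\Pr\{Z\ge1\}$ over the $\eta$-families of size $n$.*

**Proof.** Given a problem, delete the designs with $E(\theta)\le\eta$. Using auxiliary randomness, keep each violation of a remaining design with probability $\eta/E(\theta)$. Then add designs until there are $n$. A failure of the original problem implies $Z\ge1$.

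Conversely, modify an $\eta$-family so that, with probability $\varepsilon$, a sample violates every design. All probabilities of violation then exceed $\eta$, and the probability of failure is at least $(1-\varepsilon)^N\Pr\{Z\ge1\}$. Let $\varepsilon\to0$. ∎

Taking independent events $A_j$ gives
$$p^*\ge p_I:=1-(1-B)^n. \tag{1}$$

## 3 Probability of failure for large families

Define
$$\Psi(u)=\prod_{j\ge0}(1-\rho^ju),\qquad\text{so that}\qquad\Psi(u)=(1-u)\Psi(\rho u).$$
Let $\Psi_+(u)=\Psi(u)$ for $0\le u\le1$, and $\Psi_+(u)=0$ for $u>1$. For integers $s,k\ge0$, set
$$\phi_s(k)=\frac{\Psi_+\big(\rho^s(\eta k+\rho)\big)}{\Psi(\rho^{s+1})}.$$
This will serve as a lower estimate of the probability that $s$ samples eliminate $k$ designs. Note that $\phi_0(0)=1$ and $\phi_0(k)=0$ for $k\ge1$. The next lemma shows that only negatively correlated pairs can spoil the estimate, whatever the dependence of higher order.

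**Lemma 1.** *Consider an $\eta$-family of size $k$, and let $K$ be the number of its designs that are not violated by one random sample. For every $s\ge1$,*
$$\mathbb E\,\phi_{s-1}(K)\ge\phi_s(k)-\frac{\rho^{2s-2}}{2\Psi(\rho)}\sum_{i\ne j}(\rho^2-\gamma_{ij})_+ .$$

**Proof.** Put $u=\rho^s(\eta k+\rho)$ and $U=\rho^{s-1}(\eta K+\rho)$. If $u\ge1$, then $\phi_s(k)=0$ and there is nothing to prove. Suppose that $u<1$. We have
$$U-u=\eta\rho^{s-1}\big(K-\rho(k-1)\big),\qquad U-\frac u\rho=\eta\rho^{s-1}(K-k)\le0.$$
Since $\mathbb EK=\rho k$ and $\mathbb EK(K-1)=\sum_{i\ne j}\gamma_{ij}$, it follows that
$$\mathbb E(U-u)=\eta\rho^s,\qquad \mathbb E\Big[(U-u)\Big(U-\frac u\rho\Big)\Big]=\eta^2\rho^{2s-2}\sum_{i\ne j}(\gamma_{ij}-\rho^2).$$
Property 2 in the Appendix provides $c\in[0,1/(2\eta^2)]$ such that
$$\Psi_+(x)\ge\Psi(u)\Big(1-\frac{x-u}{\eta}\Big)+c\,(x-u)\Big(x-\frac u\rho\Big),\qquad 0\le x\le \frac u\rho. \tag{2}$$
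Substituting $x=U$ and taking expectations,
$$\mathbb E\Psi_+(U)\ge(1-\rho^s)\Psi(u)-\frac{\rho^{2s-2}}2\sum_{i\ne j}(\rho^2-\gamma_{ij})_+ .$$
It remains to divide by $\Psi(\rho^s)=(1-\rho^s)\Psi(\rho^{s+1})$, which is at least $\Psi(\rho)$. ∎

A negatively correlated pair is unlikely to survive many samples. The early samples therefore remove such pairs, and Lemma 1 can be applied to the last few.

**Theorem 1.** *Given $\eta\in(0,1)$ and $m\ge0$, there is a constant $C$ such that, for all $n$ and all $N\ge\max\{2,m+1\}$,*
$$p^*(n,N,\eta,m)\le1-\Psi_+(\eta\lambda)+C\,\frac{\ln N}{N}.$$

**Proof.** The constants in this proof depend only on $\eta$ and $m$. Let $r=\lceil(\ln N)/\eta\rceil$. We may assume that $\lambda<1/\eta$ and, by enlarging $C$, that $r+2m\le N/2$.

Fix an $\eta$-family. For $N-r\le t\le N$, let $S_t$ be the set of designs with exactly $m$ violations among the first $N-r$ samples and none among samples $N-r+1,\dots,t$. Then
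$$\lambda':=\mathbb E|S_N|=n\binom{N-r}{m}\eta^m\rho^{N-m}=\lambda\big(1-O(r/N)\big).$$
Since $|S_N|\le Z$, we have $\lambda'\le\lambda$, and Markov's inequality gives
$$\Pr\{Z=0\}\ge\Pr\{S_N=\emptyset\}-(\lambda-\lambda')=\mathbb E\phi_0(|S_N|)-O(r/N). \tag{3}$$

If $i,j\in S_t$, then all of the first $t$ samples lie in $A_i\cap A_j$, except those at the positions of the violations. Hence $\Pr\{i,j\in S_t\}\le\binom{N-r}m^2\gamma_{ij}^{\,t-2m}$. We use $x^a(1-x)\le1/(a+1)$ on $[0,1]$, with $x=\gamma_{ij}/\rho^2$. For $s=N-t\ge1$ this gives
$$\rho^{2s-2}\,\mathbb E\sum_{i\ne j\in S_t}(\rho^2-\gamma_{ij})_+\le\frac{n^2\binom{N-r}m^2\rho^{2N-4m}}{t-2m+1}=\frac{\lambda'^2(\eta\rho)^{-2m}}{t-2m+1}=O(1/N).$$
Apply Lemma 1 to $S_t$, conditionally on the first $t$ samples, and sum over $t=N-r,\dots,N-1$:
$$\mathbb E\phi_0(|S_N|)\ge\mathbb E\phi_r(|S_{N-r}|)-O(r/N). \tag{4}$$

By Property 2, $\Psi_+$ is convex, nonincreasing and $(1/\eta)$-Lipschitz. Moreover, $\mathbb E|S_{N-r}|=\lambda'\rho^{-r}$ and $\rho^r\le1/N$. Jensen's inequality yields
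$$\mathbb E\phi_r(|S_{N-r}|)\ge\Psi_+(\eta\lambda'+\rho^{r+1})\ge\Psi_+(\eta\lambda)-\frac1{\eta N}. \tag{5}$$
The result follows from (3)–(5) and Property 1. ∎

For every $\lambda>0$ we have $1-\Psi_+(\eta\lambda)<\lambda$. Thus no sequence of families attains the union bound as $N\to\infty$ with $\lambda$ tending to a positive limit. For small $\lambda$,
$$1-\Psi_+(\eta\lambda)=\lambda-\frac{1-\eta}{2-\eta}\lambda^2+O(\lambda^3).$$

## 4 Worst-case families and sample complexity

### 4.1 Projective families

Let $q$ be a prime power and let $w$ be uniform on $\mathbb F_q^d$. The *projective family* has one design for each one-dimensional subspace $\langle\theta\rangle$ of $\mathbb F_q^d$, with $A_\theta=\{w:\theta^Tw=0\}$. It is an $\eta$-family with $\eta=1-1/q$ and $n=(q^d-1)/(q-1)$.

For $m=0$, we have $Z=0$ exactly when the samples span $\mathbb F_q^d$. Therefore
$$\Pr\{Z\ge1\}=p_P:=1-\prod_{i=0}^{d-1}(1-q^{i-N}).$$
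This family is asymptotically the worst of its cardinality, for all sample sizes at once.

**Corollary 1.** *Let $q$ be a prime power, $\eta=1-1/q$, $d\ge2$ and $n=(q^d-1)/(q-1)$. There is a constant $C_q$, depending only on $q$, such that for every $N\ge1$,*
$$p_P\le p^*(n,N,\eta,0)\le p_P+C_q\frac{\ln d}{d}.$$

**Proof.** The lower bound follows from Property 1. If $N<d$, then $p_P=1$. If $N\ge d$, then $\eta\lambda\le q^{d-1-N}<1$, so
$$\Psi_+(\eta\lambda)\ge\Psi(q^{d-1-N})=(1-p_P)\Psi(q^{-N-1})\ge1-p_P-q^{-N}.$$
The upper bound now follows from Theorem 1. ∎

### 4.2 Sample complexity

Let $N^*$ be the least $N>m$ with $p^*\le\delta$, and let $N_I$ be the least $N>m$ with $p_I\le\delta$. For $m=0$,
$$N_I=\left\lceil\frac{\ln\big(1-(1-\delta)^{1/n}\big)}{\ln(1-\eta)}\right\rceil .$$
In a large family, arbitrary dependence costs at most one additional sample.

**Corollary 2.** *Fix $\eta\in(0,1)$, $m\ge0$ and $0<\delta\le1-1/\mathrm e$. For all sufficiently large $n$,*
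$$N_I\le N^*\le N_I+1 .$$

**Proof.** The lower bound follows from (1). Put $\ell=-\ln(1-\delta)\le1$. At $N=N_I$ we have $\mathrm e^{-\lambda}\ge(1-B)^n\ge\mathrm e^{-\ell}$, so $\lambda\le\ell$.

As $n\to\infty$, we have $N_I\to\infty$ and $B(N_I+1,\eta,m)/B(N_I,\eta,m)\to\rho$. Hence $\lambda\le\rho\ell+o(1)$ at $N=N_I+1$. Finally,
$$-\ln\Psi(\eta\rho\ell)\le\sum_{j\ge1}\frac{\eta\rho^j\ell}{1-\eta\rho}=\frac{\rho\ell}{1-\eta\rho}<\ell .$$
Thus $1-\Psi(\eta\rho\ell)<\delta$, and Theorem 1 gives $p^*\le\delta$ for large $n$. ∎

### 4.3 Covering designs

Let $C(v,k,t)$ be the least number of $k$-subsets of a $v$-set, called blocks, such that every $t$-subset lies in a block.

**Corollary 3.** *Fix $\rho\in(0,1)$. Uniformly over $2\le t\le k\le\rho v$,*
$$C(v,k,t)\ge\Big(1-O\Big(\frac{\ln t}{t}\Big)\Big)\frac{\rho^{-t}}{1-\rho}.$$

**Proof.** Sample points uniformly, and use auxiliary randomness to enlarge each block to an event of probability $\rho$. With $N=t$ and $m=0$, we have $Z\ge1$ surely. Theorem 1 gives $\Psi_+(\eta\lambda)=O(\ln t/t)$. Since $\Psi_+(u)\ge(1-u)\Psi(\rho)$ for all $u\ge0$, we obtain $\eta n\rho^t\ge1-O(\ln t/t)$. ∎

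For comparison, let $k=\lfloor\rho v\rfloor$ with $v$ large in terms of $t$. Iterating Schönheim's inequality [13], $C(v,k,t)\ge\lceil\frac vkC(v-1,k-1,t-1)\rceil$, gives at most $L_t$, where $L_0=1$ and $L_{i+1}=\lfloor L_i/\rho\rfloor+1$.

The limit of $\rho^tL_t$ is strictly below $1/(1-\rho)$ unless $1/\rho$ is an integer, because already $L_1<1/\rho+1$. For $\rho=2/3$ this limit is about $2.43$ (see [12] for such recursions), whereas Corollary 3 gives $3$.

## 5 Comparison with independent families

In control applications $\eta$ is small. For this case we give a bound that holds for every cardinality, sample size and number of allowed violations.

**Theorem 2.** *If $\eta\le1/2$, then for all $n$ and all $0\le m<N$,*
$$0\le p^*-p_I\le\frac{\eta\lambda}{(1-\eta)^2}\min\Big\{\ln\frac1B,\;103\ln\frac1\eta\Big\}.$$

**Proof.** Fix an $\eta$-family. Let $\pi_{j,t}$ be the conditional probability, given the first $t$ samples, that design $j$ ends with at most $m$ violations. Put $\Phi_t=\prod_j(1-\pi_{j,t})$. Then $\Phi_0=1-p_I$ and $\mathbb E\Phi_N=\Pr\{Z=0\}$.

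Condition on the first $t$ samples, and write $\mathbb E_t$ for the conditional expectation. Let $g_j$ indicate that the next sample violates design $j$. There are numbers $0\le b_j\le a_j\le1$ such that
$$\pi_j':=\pi_{j,t+1}=a_j-b_jg_j,\qquad\pi_j:=\pi_{j,t}=a_j-\eta b_j .$$
If $\pi_j=0$, then $b_j=0$, and we omit such indices.

The polynomial $F(x)=\prod_j(1-a_j+x_j)$ has nonnegative coefficients. Keeping its constant and linear terms gives
$$\mathbb E_t\Phi_{t+1}\ge F(0)+\eta\sum_jb_j\,\partial_jF(0).$$
On the other hand, $\Phi_t=F(\eta b)$, and the second derivatives of $F$ are nondecreasing on the nonnegative orthant. By Taylor's formula,
$$\Phi_t-\mathbb E_t\Phi_{t+1}\le\frac{\eta^2}2\sum_{i\ne j}b_ib_j\prod_{l\ne i,j}(1-\pi_l)\le\frac{\eta^2}{2}\sum_i\frac{b_i^2}{\pi_i}.$$
The last step uses $2b_ib_j\le b_i^2\pi_j/\pi_i+b_j^2\pi_i/\pi_j$ and $\sum_{j\ne i}\pi_j\prod_{l\ne i,j}(1-\pi_l)\le1$.

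The function $h(x)=x\ln x-x+1$ is nonnegative, and $h(x)\ge(1-x)^2/2$ on $[0,1]$. Keeping only the outcome $g_i=1$, we get
$$\mathbb E_t[\pi_i'\ln\pi_i']-\pi_i\ln\pi_i=\pi_i\,\mathbb E_t\,h(\pi_i'/\pi_i)\ge\frac{\eta\rho^2b_i^2}{2\pi_i}.$$
The losses are therefore bounded by a telescoping sum. Let $\mathbb E^*$ denote expectation conditional on design $1$ ending with at most $m$ violations. Since $\pi_{j,N}\in\{0,1\}$, for $0\le s\le N$ we obtain
$$\Pr\{Z=0\}\ge\mathbb E\Phi_{N-s}-\frac{\eta\lambda}{\rho^2}\,\mathbb E^*\ln\frac1{\pi_{1,N-s}}. \tag{6}$$
The choice $s=N$ proves the bound with $\ln(1/B)$.

Suppose now that $\ln(1/B)>103\ln(1/\eta)$, and take $s$ from Property 3 in the Appendix. The conditional expectation in (6) is then at most $101\ln(1/\eta)$. From $0\le\mathrm e^{-x}-(1-x)\le x^2/2$ we have
$$\prod_j(1-\pi_j)\ge\mathrm e^{-\sum_j\pi_j}-\frac12\sum_j\pi_j^2.$$
Jensen's inequality and Property 3 thus give
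$$\mathbb E\Phi_{N-s}\ge\mathrm e^{-\lambda}-\frac\lambda2\,\mathbb E^*\pi_{1,N-s}\ge1-p_I-\eta\lambda .$$
Since $1\le2\ln(1/\eta)$, the result follows from (6). ∎

The logarithmic factor cannot be removed.

**Example 1.** Let $\eta=1/n$, $m=0$ and $N=\lceil n\ln n\rceil$, so that $\lambda\to1$. Let each sample violate exactly one design, chosen uniformly. With $r_k=(1-k\eta)/\rho^k$, inclusion–exclusion gives
$$\Pr\{Z\ge1\}-p_I=\sum_{k=2}^n(-1)^k\binom nk\rho^{kN}(1-r_k^N).$$
Here $\binom nk\rho^{kN}\le\lambda^k/k!$ and $0\le1-r_k^N\le4\binom k2N\eta^2$. For fixed $k$, we have $1-r_k^N\sim\binom k2N\eta^2$. By dominated convergence,
$$p^*-p_I\ge\Big(\frac1{2\mathrm e}-o(1)\Big)\eta\ln\frac1\eta .$$

## 6 The threshold $\eta=1/2$

Projective families exist only for $\eta\ge1/2$. We now show that, when $Z$ has bounded moments, no construction can replace them below this value. In this section $m=0$.

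**Definition 3 (regular family).** An $\eta$-family is regular if
$$\Pr(A_i\cap G)\Pr(A_T)\le\Pr(G)\Pr(A_i\cap A_T) \tag{7}$$
for every design $i$, every set of designs $T$, and every event $G$ in the algebra generated by $\{A_j:j\in T\}$.

**Lemma 2.** *Let $\eta<1/2$, and consider a regular $\eta$-family of size $k$ with $D$ unordered pairs such that $\gamma_{ij}>\rho^2$. The probability that $s$ samples violate every design is at least $(1-\rho^s)^k-D\rho^{2s}$.*

**Proof.** Taking $G=\mathcal W$ in (7) gives
$$\Pr(A_i\cap A_T)\ge\rho\Pr(A_T). \tag{8}$$
In particular, $\Pr(A_T)>0$ and $\gamma_{ij}\ge\rho^2$.

Fix $i$, and let $U_i=\{j:\gamma_{ij}=\rho^2\}$ and $f=\mathbf 1_{A_i}-\rho$. We claim that $\int_{A_T}f=0$ for every $T\subset U_i$. This is clear for $|T|\le1$. For the induction step, write $T$ as a disjoint union $T_0\cup\{j,l\}$ and put $G=A_{T_0}\setminus(A_j\cup A_l)$. Then
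$$\mathbf 1_{A_T}-\mathbf 1_G=\mathbf 1_{A_{T_0}}(\mathbf 1_{A_j}+\mathbf 1_{A_l}-1).$$
By the induction hypothesis, $\int_{A_T}f=\int_Gf=:c$. By (8), $c\ge0$ and
$$\Pr(A_T)-\Pr(G)\ge(1-2\eta)\Pr(A_{T_0})>0 .$$
Inequality (7) reads $c\Pr(A_T)\le c\Pr(G)$, so $c=0$. This proves the claim. Hence $A_i$ is independent of the whole algebra generated by $\{A_j:j\in U_i\}$.

Let $Q_i$ be the probability that none of the first $i$ designs survives $s$ samples. Let $d_i$ be the number of $j<i$ outside $U_i$. By the independence just proved,
$$Q_{i-1}-Q_i\le\rho^s\Pr\{\text{no }j<i\text{ in }U_i\text{ survives}\}\le\rho^s(Q_{i-1}+d_i\rho^s).$$
The lemma follows by iteration, since $\sum_id_i=D$. ∎

**Theorem 3.** *Fix $\eta<1/2$. Consider a sequence of $\eta$-families with $N\to\infty$, and suppose that $\mathbb EZ^k$ is bounded for each fixed $k$. Then*
$$\Pr\{Z\ge1\}\le1-\mathrm e^{-\lambda}+o(1).$$
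*For $\eta=1/2$ this statement is false.*

**Proof.** Fix $s\ge1$, put $t=N-s$, and let $S$ be the set of designs that survive the first $t$ samples. In the sum $\mathbb E|S|^k=\sum_{j_1,\dots,j_k}\Pr(A_{j_1}\cap\dots\cap A_{j_k})^t$, separate the intersections of probability at most $\rho^k$ from the others. This gives
$$\mathbb E|S|^k\le\rho^{-ks}(\lambda^k+\mathbb EZ^k).$$
Thus each moment of $|S|$ is bounded.

We first show that $S$ is asymptotically regular. Suppose that $(i,T,G)$ violates (7) by more than $\varepsilon$. Then $\Pr(G)>\varepsilon$ and $\Pr(A_i\mid A_T)\le(1-\varepsilon)\Pr(A_i\mid G)$. Hence
$$\Pr\{T\cup\{i\}\subset S\}\le\Pr(A_T)^t(1-\varepsilon)^t\Pr(A_i\mid G)^t .$$
For every integer $l\ge1$, Hölder's inequality gives
$$\sum_i\Pr(A_i\mid G)^t=\mathbb E\big[\,|S|\;\big|\;\text{all $t$ samples lie in }G\big]\le\varepsilon^{-t/l}\,(\mathbb E|S|^l)^{1/l}.$$
The expected number of such triples in $S$ with $|T|\le k$ is therefore at most
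$$2^{2^k}\,\mathbb E(1+|S|)^k\,(\mathbb E|S|^l)^{1/l}\,\big((1-\varepsilon)\varepsilon^{-1/l}\big)^t .$$
This tends to zero if $l$ is chosen large enough.

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Identify a family of size $k$ with the law of its indicator vector on $\{0,1\}^k$. These laws form a compact set, and $|S|$ is tight. By a diagonal argument we may assume that:

1. $\lambda$ converges to a limit $\lambda_0$;
2. the measures $\nu_N$ that put mass $\gamma_{ij}^N$ at $\gamma_{ij}$ for each $i<j$ converge weakly to a finite measure $\nu$ on $[0,1]$ (their total masses are at most $\mathbb EZ^2$);
3. for each $s$, the random family $S$ converges in distribution.

By the preceding estimate, the limit family is almost surely regular. Let $K$ be its size and $D$ its number of positively correlated pairs. Fatou's lemma gives $\mathbb EK\le\lambda_0\rho^{-s}$.

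For a continuous $\varphi\ge0$ that vanishes on $[0,\rho^2]$, we have
$$\mathbb E\sum_{i<j\in S}\varphi(\gamma_{ij})=\int\varphi(\gamma)\gamma^{-s}\,d\nu_N.$$
Fatou's lemma and monotone convergence then give $\mathbb ED\le\int_{(\rho^2,1]}\gamma^{-s}\,d\nu$.

The probability that $s$ further samples violate every design is a bounded continuous function of the family. By Lemma 2 and Jensen's inequality,
$$\lim\Pr\{Z=0\}\ge(1-\rho^s)^{\lambda_0\rho^{-s}}-\int_{(\rho^2,1]}\Big(\frac{\rho^2}{\gamma}\Big)^s d\nu .$$
As $s\to\infty$, the right-hand side tends to $\mathrm e^{-\lambda_0}$.

For $\eta=1/2$, take the projective family with $q=2$ and $d=N$. There are at most $\binom kj2^{Nj+j(k-j)}$ $k$-tuples of vectors of rank $j$, and each survives with probability $2^{-Nj}$. So each moment of $Z$ is bounded. However, $\lambda\to1$ and
$$\Pr\{Z\ge1\}\to1-\prod_{j\ge1}(1-2^{-j})>1-1/\mathrm e.$$
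∎

## 7 Numerical example

The table lists the limits of the bounds as $N\to\infty$ with $\lambda$ converging. For $m=0$, the last column is the exact limit of $p^*$ along the projective families.

| $\lambda$ | Union bound | Lower bound (1) | Theorem 1, $\eta=0.01$ | Theorem 1, $\eta=0.1$ | Theorem 1, $\eta=0.5$ |
|---|---|---|---|---|---|
| 0.5 | 0.5 | 0.3935 | 0.3939 | 0.3975 | 0.4224 |
| 1 | 1 | 0.6321 | 0.6330 | 0.6421 | 0.7112 |
| 2 | 2 | 0.8647 | 0.8660 | 0.8795 | 1 |

For a finite instance, take $n=400$, $m=0$, $\eta=10^{-4}$ and $\delta=0.1$. The union bound asks for $82937$ samples, while Theorem 2 gives $82416\le N^*\le82426$.

For $m=0$ and small $\eta$ and $\delta$, the gap between the union-bound sample size and $N_I$ is about $\delta/(2\eta)$ in a large family. The saving is thus modest, and it disappears when $\delta$ is much smaller than $\eta$.

## 8 Conclusions

We have studied the largest probability of failure that a family of given cardinality can have. For small $\eta$, it equals that of independent designs up to an error whose order is optimal. For fixed $\eta$ and $m$ and large families, it is bounded by a $q$-exponential function. Projective spaces attain this bound, and it fixes the sample complexity to within one sample.

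The exact limit for a general fixed $\eta$ remains open. We conjecture that Theorem 3 holds with only $\mathbb EZ$ bounded. This would imply that the constant $1/(1-\rho)$ in Corollary 3 can be replaced by an arbitrarily large one whenever $\rho>1/2$.

## Appendix: Auxiliary properties

**Property 2.** *The function $\Psi_+$ is convex, nonincreasing and $(1/\eta)$-Lipschitz on $[0,\infty)$. For every $u\in(0,1)$, inequality (2) holds with some $c\in[0,1/(2\eta^2)]$.*

**Proof.** On $[0,1]$, every factor of $\Psi$ lies in $[0,1]$ and has negative slope. Differentiating the product gives $-1/\eta\le\Psi'\le0$ and $\Psi''\ge0$. Together with $\Psi(1)=0$, this proves the first claim.

In the same way, $f(x)=\Psi(\rho x)$ satisfies $0\le(-1)^kf^{(k)}\le(\rho/\eta)^k$ on $[0,1/\rho]$. Put $v=u/\rho$. Since $\Psi(x)=(1-x)f(x)$, the product rule for divided differences gives
$$c:=\Psi[u,u,v]=(1-u)f[u,u,v]-f[u,v],$$
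$$\Psi[u,u,v,x]=(1-u)f[u,u,v,x]-f[u,v,x]\le0,\qquad 0\le x\le v.$$
In particular, $0\le c\le\rho^2/(2\eta^2)+\rho/\eta\le1/(2\eta^2)$.

From $\Psi(v)=(1-v)\Psi(u)$ we get $\Psi[u,v]=-\Psi(u)/\eta$. The right-hand side of (2) is thus the quadratic $Q$ that interpolates $\Psi$ at the nodes $u,u,v$. Therefore
$$\Psi(x)-Q(x)=\Psi[u,u,v,x]\,(x-u)^2(x-v)\ge0,\qquad0\le x\le v.$$
Finally, $\Psi_+\ge\Psi$ on $[0,1/\rho]$, because $\Psi\le0$ on $[1,1/\rho]$. ∎

**Property 3.** *Suppose that $\eta\le1/2$ and $L:=\ln(1/B)>103\ln(1/\eta)$. In the notation of the proof of Theorem 2, there is $s\le N$ such that $\pi=\pi_{1,N-s}$ satisfies*
$$\mathbb E^*\pi\le2\eta,\qquad\mathbb E^*\ln\frac1\pi\le101\ln\frac1\eta .$$

**Proof.** Put $\mu=m/N$. An integer mean of a binomial distribution is also its median [10], so $B(N,\mu,m)\ge1/2$. Since $B<1/2$, we have $\mu<\eta$. Define
$$\kappa=\sqrt{\rho(1-\mu)}+\sqrt{\eta\mu},\qquad \sigma=\ln(1/\kappa).$$
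Then $\sqrt\rho\le\kappa<1$, so $0<\sigma\le\frac12\ln2$.

The binary relative entropy satisfies
$$\mathrm{KL}(\mu\|\eta)\le\frac{(\eta-\mu)^2}{\eta\rho}\le8(\sqrt\eta-\sqrt\mu)^2\le16(1-\kappa)\le16\sigma .$$
Data processing, applied to the event of at most $m$ violations, gives $N\,\mathrm{KL}(\mu\|\eta)\ge L/2-\ln2$. Thus $L\le32N\sigma+2\ln2$, and the hypothesis on $L$ yields $L\le33N\sigma$.

Take $s=\lceil\sigma^{-1}\ln(1/\eta)\rceil$. Then $s\le N$, $\kappa^s\le\eta$ and $s\sigma\le\frac32\ln(1/\eta)$. Let $m-R$ be the total number of violations of design $1$, and let $Y$ be the number among the last $s$ samples. Under the conditional law ${\Pr}^*$ we have $R\ge0$ and $\pi=B(s,\eta,R+Y)$, where $B(s,\eta,b)=1$ for $b\ge s$.

*First inequality.* If $m=0$, then $\pi=\rho^s\le\kappa^s$. Otherwise, let $z=\mu\rho/((1-\mu)\eta)\in(0,1)$. For $i\le m$, the ratio of the binomial probabilities at $i-1$ and $i$ is at most $z$. Hence ${\Pr}^*\{R\ge a\}\le z^a$ for integers $a\ge0$, and $\mathbb E^*z^{-R/2}\le1+\sqrt z\le2$.

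Given $R$, the variable $Y$ is hypergeometric. Its exponential moments are at most those for sampling with replacement [8, Theorem 4], so
$$\mathbb E^*[z^{-Y/2}\mid R]\le(1-\mu+\mu z^{-1/2})^s.$$
Markov's inequality gives $\pi\le z^{-R-Y}(\rho+\eta z)^s$. Since $\pi\le\sqrt\pi$,
$$\mathbb E^*\pi\le2\Big(\sqrt{\rho+\eta z}\;(1-\mu+\mu z^{-1/2})\Big)^s=2\kappa^s\le2\eta .$$

*Second inequality.* Under ${\Pr}^*$ we have $\pi\ge V:=B(s,\eta,Y)$. Without conditioning, $\Pr\{V\le x\}\le x$, so $\mathbb EV^{-1/2}\le2$.

The conditional law of the $N$ violation indicators is exchangeable and has relative entropy $L$ with respect to their product law. By Han's inequality [6], the entropy per coordinate of an exchangeable vector is nonincreasing in the number of coordinates. The last $s$ indicators therefore have relative entropy at most $sL/N$. The variational formula for relative entropy [9, Appendix 1] now gives
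$$\mathbb E^*\ln\frac1\pi\le2\,\mathbb E^*\ln V^{-1/2}\le\frac{2sL}N+2\ln2\le101\ln\frac1\eta .$$
∎
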